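# When Riemannian Fuzzy K-Means Collapses: Ricci Curvature and Volume Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

**This paper answers a basic question: on which manifolds can the best solution of Riemannian Fuzzy K-Means (RFK) be a single point?** We say that a dataset collapses if the unique global minimizer of the RFK objective places all centers at one point, so that all memberships are equal. On every complete $n$-dimensional manifold, we prove that the critical value of the fuzzifier $m$ for collapse is at most $n/(n-2)$, **with equality if and only if the Ricci curvature is nonnegative**. On a product of constant-curvature spaces, one hyperbolic factor lowers the critical value to $1$. The smallest radius of a collapsing dataset is then asymptotic to $2/((m-1)h)$ as $m\to1$, where $h$ is the volume entropy. Collapse survives sampling and perturbation of the data. It also occurs on well-separated balanced clusters in the hyperbolic plane that hard K-Means recovers exactly.

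## 1 Introduction

Products of spheres, Euclidean spaces and hyperbolic spaces are a common target for data embeddings. To cluster such data, Yuan, Liu and Nie [1] proposed Riemannian Fuzzy K-Means. It eliminates the memberships from the fuzzy objective and optimizes the centers in a single loop. They use the fuzzifier $m=2$ on all manifolds, and they recommend RFK as a replacement for hard Riemannian K-Means.

However, a fuzzy objective need not keep its centers apart. In Euclidean space, Yu, Cheng and Huang [2] determined when the configuration with all centers at the mean is locally stable. This leaves two questions. The first is whether that configuration is merely a trap for the optimizer or is the true optimum. The second is how the answer depends on curvature.

The experiments in [1] make the second question concrete. Their mixed-curvature graph embeddings are selected from eight manifolds, all of dimension four. We show that $m=2$ in dimension four is exactly the borderline case, in which curvature decides the outcome. Our contributions are as follows.

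- We give a certificate for *global* collapse that involves only one center at a time (Theorem 3.2).
- We prove that the critical fuzzifier characterizes nonnegative Ricci curvature. One negative Ricci direction at one point lowers it, however positive the other directions are (Theorem 3.3).
- We determine the critical fuzzifier of every product of constant-curvature spaces. We also give a rule for choosing $m$ from the data radius, with optimal leading constant (Theorems 3.1 and 3.4).
- We show that $C$ balanced clusters in $\mathbb H^2$ can collapse at a separation ratio of order $C^{(m-1)/2}$, the largest order possible in any metric space (Theorem 4.1).

## 2 Preliminaries

### 2.1 Notations

Throughout, $\mathcal M$ is a smooth, complete, connected Riemannian manifold of dimension $n\ge2$, with distance $d$. The number of centers is $C\ge2$ and the fuzzifier is $m>1$. We write

$$s=\frac{2}{m-1},\qquad T=\frac{Cm}{m-1}>1 .$$

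Thus $s+2=2m/(m-1)$, and $m>n/(n-2)$ is equivalent to $s<n-2$. For $n=2$ we read $n/(n-2)$ as $\infty$. A dataset $X$ consists of $N\ge C$ distinct points and is identified with its empirical measure.

### 2.2 Product Manifolds and Volume Entropy

Several results concern products

$$\mathcal M=\mathcal H\times\mathcal N,\qquad \mathcal H=\mathcal H_1\times\dots\times\mathcal H_Q. \tag{1}$$

Here $\mathcal H_p$ is the hyperbolic space of dimension $n_p\ge2$ and sectional curvature $-\kappa_p^2$, and $\mathcal N$ is complete with $\mathrm{Ric}\ge0$. Either $\mathcal H$ or $\mathcal N$ may be a point. All product manifolds in [1] have this form. Put

$$h_p=(n_p-1)\kappa_p,\qquad h=\Big(\sum_{p=1}^Q h_p^2\Big)^{1/2}.$$

The number $h$ is the volume entropy, that is, the exponential growth rate of the volume of balls. The *hyperbolic radius* of a dataset is the smallest radius of a closed ball in $\mathcal H$ that contains its $\mathcal H$-components.

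### 2.3 Riemannian Fuzzy K-Means and Collapse

For a compactly supported probability measure $\mu$, the RFK objective [1, Eq. (9)] is

$$J_\mu(c_1,\dots,c_C)=\int\Big(\sum_{j=1}^C d(x,c_j)^{-s}\Big)^{1-m}d\mu(x). \tag{2}$$

The integrand is zero when $x$ is a center.

We say that $\mu$ **collapses** if the unique global minimizer of $J_\mu$ is $(o,\dots,o)$ for some $o\notin\operatorname{supp}\mu$. Then $o$ is the Fréchet mean and every membership equals $1/C$. The **critical fuzzifier** is

$$m^*(\mathcal M,C)=\inf\{m>1:\text{ some dataset in }\mathcal M\text{ collapses}\},\qquad\inf\emptyset=\infty .$$

Requiring $o\notin X$ excludes only a null set of datasets. Indeed, for almost every dataset no sample lies in the cut locus of another. If the Fréchet mean is then $x_1$, we have $\sum_{i\ge2}\mathrm{Log}_{x_1}(x_i)=0$, which determines $x_2$ from the other samples.

We say that $\mu$ **collapses stably** if its support has a compact neighborhood $A$ such that every probability measure on $A$ that is weakly close enough to $\mu$ collapses. In that case an i.i.d. sample from $\mu$ almost surely collapses for all large $N$, and so do its small perturbations. Earlier work is discussed in Appendix B.

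## 3 Our main results

### 3.1 Splitting Coincident Centers

The direct way to test a double center is to move its two copies in opposite directions. Averaging over all directions produces the Laplacian of the squared distance, which curvature controls.

**Theorem 3.1.** *Let $\mathcal M$ be as in (1), and let $X$ have hyperbolic radius at most $R$. If*

$$\frac{2m}{m-1}>n+hR, \tag{3}$$

*then no local minimizer of $J_X$ has two centers at the same point outside $X$. If $\mathcal M$ has a positive lower Ricci bound, this also holds when $2m/(m-1)=n$. The proof is in Appendix A.1.*

Thus $n+hR$ acts as the dimension seen by RFK. The theorem needs no assumption on cut loci or geodesic convexity.

### 3.2 A Global Certificate

A second-order test cannot prove global optimality, because (2) is not convex in the centers. Its integrand is, however, convex in the *sum* of the kernels $d(x,c_j)^{-s}$. A truncated tangent line then decouples the centers.

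**Theorem 3.2.** *Let $o\notin\operatorname{supp}\mu$, and define*

$$\Psi(c)=\int d(x,o)^2\,\min\Big\{\Big(\frac{d(x,o)}{d(x,c)}\Big)^{s},\,T\Big\}\,d\mu(x). \tag{4}$$

*If $o$ is the unique maximizer of $\Psi$, then $\mu$ collapses. If also $\operatorname{supp}\mu$ misses the cut locus of $o$ and $\operatorname{Hess}\Psi(o)$ is negative definite, then $\mu$ collapses stably. The proof is in Appendix A.2.*

The truncation makes (4) finite for every $m$ and for finite datasets.

### 3.3 Ricci Curvature and the Critical Fuzzifier

**Theorem 3.3.** *For every $\mathcal M$ and every $C\ge2$,*

$$m^*(\mathcal M,C)\le\frac n{n-2},\qquad\text{with equality if and only if }\ \mathrm{Ric}\ge0 .$$

*More precisely, there is $m_0\le n/(n-2)$ such that, for each $m>m_0$, some smooth compactly supported density collapses stably for every $C\ge2$. One can take $m_0<n/(n-2)$ whenever $\mathrm{Ric}(v,v)<0$ for some tangent vector $v$. The proof is in Appendix A.3.*

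For example, a complete surface admits a collapsing dataset for some $m$ exactly when its Gaussian curvature is negative somewhere.

The strict inequality is the difficult part. In our expansion, small rotationally symmetric densities detect only the scalar curvature. To detect one Ricci direction, the data must concentrate near that direction without attracting any center toward it. We achieve this by spreading the data over many scales around a cavity on which the Newtonian potential is constant and maximal.

### 3.4 Collapse on Product Manifolds

**Theorem 3.4.** *Let $\mathcal M$ be as in (1) with $h>0$, and fix $o\in\mathcal M$. Let $\mu$ be the product of the uniform measures on the spheres of radii $Rh_p/h$ about $o^p\in\mathcal H_p$, with the $\mathcal N$-component fixed at that of $o$. Then $\mu$ collapses stably whenever*

$$hR\ge(s+1)\,T^{1/s}. \tag{5}$$

*The proof is in Appendix A.4.*

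Combining Theorems 3.1, 3.3 and 3.4 gives the classification.

**Corollary 3.5.** *For $\mathcal M$ as in (1) and every $C\ge2$,*

$$m^*(\mathcal M,C)=\begin{cases}n/(n-2),&\text{if there is no hyperbolic factor},\\ 1,&\text{otherwise}.\end{cases}$$

*In the second case, the infimum $R^*$ of the hyperbolic radii of collapsing datasets satisfies*

$$s+2-n\le hR^*\le(s+1)\Big(\frac{C(s+2)}2\Big)^{1/s}.$$

*In particular, if $m\to1$ and $(m-1)\log C\to0$, then*

$$R^*=\frac{2+o(1)}{(m-1)\,h}.$$

Hence the coefficient $h$ in rule (3) cannot be reduced, even if the aim is only to prevent global collapse.

## 4 Examples

We now answer two questions about the use of RFK.

- Q1: Which embedding spaces of [1] admit collapse at the default value $m=2$?
- Q2: Does collapse affect only data that have no clusters?

### 4.1 Result for Q1

For $m=2$ we have $s=2$ and $T=2C$, so (5) reads $hR\ge3\sqrt{2C}$. Table 1 covers the eight candidate manifolds in [1, Section 4.1], with curvatures $0$ and $\pm1$.

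Table 1: Collapse at $m=2$ in dimension four

| Signature | $h$ | Conclusion |
|---|---|---|
| $\mathbb S^4$, $(\mathbb S^2)^2$ | $0$ | No dataset collapses |
| $\mathbb E^4$, $\mathbb S^2\mathbb E^2$ | $0$ | Borderline: $m^*=2$ |
| $\mathbb H^2\mathbb E^2$, $\mathbb H^2\mathbb S^2$ | $1$ | Stable collapse at radius $3\sqrt{2C}$ |
| $(\mathbb H^2)^2$ | $\sqrt2$ | Stable collapse at radius $3\sqrt C$ |
| $\mathbb H^4$ | $3$ | Stable collapse at radius $\sqrt{2C}$ |

### 4.2 Result for Q2

Fix $m>1$, $C\ge3$, $\delta\in(0,1)$ and a point $o$ in the hyperbolic plane $\mathbb H^2$ of curvature $-1$. Let $X_{q,R}$ consist of the $Cq$ points at distance $R$ from $o$ with polar angles

$$\frac{2\pi k}C+l\,e^{-(1-\delta)R},\qquad 1\le k\le C,\quad 1\le l\le q .$$

The index $k$ labels the group. For fixed $q$ and $R\to\infty$, distances are $2\delta R+O(1)$ within a group and $2R+O(1)$ between groups. The separation ratio therefore tends to $1/\delta$.

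**Theorem 4.1.** *Put $\Gamma=\delta^{-s}+(C-1)(2-\delta)^{-s}$. For every sufficiently large $q$, the following hold for all sufficiently large $R$.*

*(a) Every global optimum of hard Riemannian K-Means with $C$ centers recovers the groups exactly.*

*(b) If $\Gamma<C$, then $X_{q,R}$ collapses.*

*(c) If $\Gamma>C$, then $X_{q,R}$ does not collapse.*

*The proof is in Appendix A.5.*

As $C\to\infty$, the threshold ratio is $1/\delta\sim((1-2^{-s})C)^{(m-1)/2}$. For example, $m=2$, $C=100$ and $\delta=1/8$ give $\Gamma<93$. RFK then merges one hundred clusters whose mutual distances are about eight times their diameters.

The order $C^{(m-1)/2}$ cannot be exceeded in any metric space. Suppose $C$ groups of equal size have diameters at most $D$ and mutual distances at least $D'$. One center in each group costs at most $D^2$. Any single point is at distance at least $D'/2$ from all groups but one, so coincident centers cost at least $C^{1-m}D'^2/8$. Collapse therefore requires $D'/D\le\sqrt8\,C^{(m-1)/2}$.

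## 5 Conclusion

The fuzzifier cannot be chosen independently of the geometry. The Euclidean threshold $n/(n-2)$ remains valid exactly on manifolds of nonnegative Ricci curvature. With a hyperbolic factor, no fixed fuzzifier is safe for all data, and rule (3) is asymptotically the best guarantee in terms of the radius. Since collapse concerns the global optimum, a better optimizer cannot remove it.

## 6 Limitation

We ran no experiments and do not claim that any benchmark dataset of [1] collapses. Theorem 3.1 does not exclude a double center located exactly on a sample, and distinct centers need not give an accurate clustering. For general manifolds with some negative Ricci curvature, we do not compute the exact value of $m^*$.

## A Proofs of Theorems

### A.1 Proof of Theorem 3.1

#### A.1.1 Proof Details

We use the following lemma, proved in A.1.2. Here $d_{\mathcal H}$ is the distance between $\mathcal H$-components.

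**Lemma 1.** *Let $x\ne o$ and $\varepsilon>0$. There is a smooth function $f$ near $o$ such that $f\ge\frac12d(x,\cdot)^2$, with equality at $o$, and*

$$|\operatorname{grad}f(o)|=d(x,o),\qquad\Delta f(o)\le n+h\,d_{\mathcal H}(x,o)+\varepsilon .$$

*If $\mathcal M$ has a positive lower Ricci bound, one can arrange $\Delta f(o)<n$.*

Suppose a local minimizer has $c_1=c_2=o\notin X$. Samples that are centers contribute zero however $c_1$ and $c_2$ move. All sums below run over the other samples, of which there are at least $N-(C-2)>0$.

Put $r_i=d(x_i,o)$ and $S_i=\sum_jd(x_i,c_j)^{-s}$. Take $f_i$ from Lemma 1 and set $k_i=(2f_i)^{-s/2}$. Then $k_i\le d(x_i,\cdot)^{-s}$, with equality at $o$, and

$$\Delta k_i(o)=s\,r_i^{-s-2}\big(s+2-\Delta f_i(o)\big).$$

For $v\in T_o\mathcal M$, consider

$$g(t)=\sum_i\Big(k_i(\mathrm{Exp}_o(tv))+k_i(\mathrm{Exp}_o(-tv))+\sum_{j\ge3}d(x_i,c_j)^{-s}\Big)^{1-m}.$$

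This is an upper bound for $NJ_X$ at the split configuration, with equality at $t=0$. Hence $g$ has a local minimum at $0$. Each inner sum is even in $t$, so

$$0\le g''(0)=2(1-m)\sum_iS_i^{-m}\operatorname{Hess}k_i(v,v).$$

Let $w_i$ be proportional to $S_i^{-m}r_i^{-s-2}$, with $\sum_iw_i=1$. Summing over an orthonormal basis gives

$$s+2\le\sum_iw_i\,\Delta f_i(o)\le n+h\sum_iw_i\,d_{\mathcal H}(x_i,o)+\varepsilon. \tag{6}$$

The objective is smooth in the $\mathcal H$-component of $c_1$. Its gradient in that component is a positive multiple of the gradient of $\sum_iw_id_{\mathcal H}(x_i,\cdot)^2$ at $o$, so the latter vanishes. This function is geodesically convex on $\mathcal H$, so it attains its global minimum at $o$.

Comparison with the center of a ball containing the data yields $\sum_iw_id_{\mathcal H}(x_i,o)^2\le R^2$. By Cauchy–Schwarz and (6), letting $\varepsilon\to0$, we get $s+2\le n+hR$. This contradicts (3).

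Under a positive lower Ricci bound, the first inequality in (6) gives $s+2<n$, which proves the last assertion. ∎

#### A.1.2 Proof of Lemma

We add one function for each factor. On $\mathcal H_p$, half the squared distance is smooth. At distance $r$ its Laplacian is

$$1+(n_p-1)\kappa_pr\coth(\kappa_pr)\le n_p+h_pr,$$

because $t\coth t\le1+t$. By Cauchy–Schwarz, these factors contribute at most $\dim\mathcal H+h\,d_{\mathcal H}(x,o)$.

On $\mathcal N$, let $r$ be the distance between the components of $x$ and $o$. If $r=0$, use half the squared distance, whose Laplacian is $\dim\mathcal N$. Otherwise we use Calabi's support function [3]. Choose $y$ on a minimizing geodesic from $x$ to $o$, at a small distance $\eta>0$ from $x$, and take $\frac12(\eta+d_{\mathcal N}(y,\cdot))^2$.

This function is smooth near $o$, has gradient of norm $r$ at $o$, and is an upper support by the triangle inequality. Laplacian comparison [4] bounds its Laplacian at $o$ by $1+(\dim\mathcal N-1)r/(r-\eta)$, which tends to $\dim\mathcal N$ as $\eta\to0$.

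If $\mathrm{Ric}\ge(n-1)\kappa^2>0$, then $\mathcal M=\mathcal N$ and the bound improves to $1+(n-1)\kappa r\cot(\kappa(r-\eta))$. This is less than $n$ for small $\eta$. ∎

### A.2 Proof of Theorem 3.2

#### A.2.1 Proof Details

**Global optimality.** Let $a_1,\dots,a_C\in(0,\infty]$ have average $\bar a$. We claim that

$$\bar a^{\,1-m}\ge m-\frac{m-1}C\sum_j\min\{a_j,T\}. \tag{7}$$

If all $a_j\le T$, this is the tangent-line inequality at $1$ for the convex function $t^{1-m}$. Otherwise the right side is at most $m-(m-1)T/C=0$.

Apply (7) with $a_j=(d(x,o)/d(x,c_j))^s$, multiply by $d(x,o)^2$, and integrate. Since $\Psi(o)=C^{m-1}J_\mu(o,\dots,o)$, we obtain

$$J_\mu(c_1,\dots,c_C)-J_\mu(o,\dots,o)\ge\frac{m-1}{C^m}\sum_j\big(\Psi(o)-\Psi(c_j)\big).$$

The right side is positive unless every $c_j=o$.

**Stability.** Say that a function $F$ has a *peak* at an interior point $z$ of a set $E$ if:

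- $F$ is $C^2$ near $z$, with negative definite Hessian at $z$;
- $\sup_{E\setminus O}F<F(z)$ for every neighborhood $O$ of $z$.

**Lemma 2.** *Suppose $F$ has a peak at $z$ on $E$, and $F_k\to F$ uniformly on $E$ and in $C^2$ near $z$. For large $k$, $F_k$ has a peak on $E$ at a point $z_k\to z$. This is its only critical point in a fixed neighborhood of $z$.*

Choose a compact neighborhood $A$ of $\operatorname{supp}\mu$ and a closed ball $B$ about $o$ such that $d$ is smooth and positive on $A\times B$. Shrink $B$ so that $(d(x,o')/d(x,c))^s<T$ for all $x\in A$ and $o',c\in B$.

For a probability measure $\nu$ on $A$, put $F_\nu=\frac12\int d(x,\cdot)^2d\nu$. Let $\Psi_{\nu,o'}$ denote (4) with measure $\nu$ and base point $o'$. Differentiating at $c=o'$, with $e_x=\operatorname{grad}d(x,\cdot)$, gives

$$\operatorname{grad}\Psi_{\nu,o'}=-s\operatorname{grad}F_\nu,\qquad\operatorname{Hess}\Psi_{\nu,o'}=-s\Big(\operatorname{Hess}F_\nu-(s+2)\int e_x\otimes e_x\,d\nu\Big). \tag{8}$$

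The hypotheses therefore make $o$ a nondegenerate local minimum of $F_\mu$.

Let $\nu_k\to\mu$ weakly on $A$. Then $F_{\nu_k}\to F_\mu$ in $C^2(B)$. By Lemma 2, applied to $-F_\mu$ on a small ball, $F_{\nu_k}$ has a critical point $o_k\to o$. By (8), $o_k$ is also critical for $\Psi_k=\Psi_{\nu_k,o_k}$.

The integrand of (4) is jointly continuous in $(x,o',c)\in A\times B\times\mathcal M$, and it tends to zero uniformly as $d(c,o)\to\infty$. Hence $\Psi$ has a peak at $o$ on $\mathcal M$, and $\Psi_k\to\Psi$ uniformly on $\mathcal M$. The convergence also holds in $C^2(B)$. By Lemma 2, $o_k$ is the unique maximizer of $\Psi_k$ for large $k$. The first part shows that $\nu_k$ collapses. Since the weak topology on probability measures on $A$ is metrizable, $\mu$ collapses stably. ∎

#### A.2.2 Proof of Lemma

On a small convex ball about $z$, the Hessian of $F_k$ is negative definite for all large $k$. So $F_k$ has at most one critical point there. Outside any smaller ball, uniform convergence eventually keeps $F_k$ below $F_k(z)$ by a fixed gap. The maximum is therefore attained inside the smaller ball, at that critical point. ∎

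### A.3 Proof of Theorem 3.3

#### A.3.1 Proof Details

If $\mathrm{Ric}\ge0$, Theorem 3.1 with $h=0$ gives $m^*\ge n/(n-2)$. It remains to construct the densities. Sampling from them then gives collapsing datasets.

**Step 1: Reduction to a potential.** Put $k_s(r)=(r^{-s}-1)/s$ for $s>0$, and $k_0(r)=-\log r$. Let $s>0$, and let $\lambda\ge0$ be a smooth density with compact support in a small convex ball. Suppose that

$$c\mapsto\int k_s(d(x,c))\,d\lambda(x)$$

has a peak on $\mathcal M$ at a point $o\notin\operatorname{supp}\lambda$ of that ball. Let $\mu$ be the probability measure proportional to $d(x,o)^{-s-2}\lambda$. Then $\Psi$ is bounded above by a constant multiple of $\int d(x,c)^{-s}d\lambda$, with equality near $o$. Theorem 3.2 applies for every $C$. It therefore suffices to find such a peak.

**Step 2: Rescaling.** Fix $y\in\mathcal M$, identify $T_y\mathcal M$ with $\mathbb R^n$, and write $B_r$ for the open ball of radius $r$ about $0$. Set $d_\varepsilon(x,c)=\varepsilon^{-1}d(\mathrm{Exp}_y\varepsilon x,\mathrm{Exp}_y\varepsilon c)$. On bounded sets, the standard normal-coordinate expansion [5] is

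$$d_\varepsilon(x,c)^2=|x-c|^2-\frac{\varepsilon^2}3\mathcal R(x,c)+\varepsilon^3E_\varepsilon(x,c). \tag{9}$$

Here $\mathcal R(x,c)=\sec_y(x,c)\,|x\wedge c|^2$, and $E_\varepsilon$ is bounded in $C^2$. The other three terms of (9) vanish on the diagonal together with their first derivatives, hence so does $E_\varepsilon$. Thus both $\mathcal R$ and $E_\varepsilon$ are $O(|x-c|^2)$.

For a smooth compactly supported function $\rho$, put

$$U^\rho_\varepsilon(c)=\int k_s(d_\varepsilon(x,c))\rho(x)\,dx,\qquad d_0(x,c)=|x-c| .$$

Suppose $\rho\ge0$ is nonzero and supported in $B_\Lambda$. The origin is at rescaled distance at most $\Lambda$ from each point of the support. Points of $\mathcal M$ outside $\mathrm{Exp}_y(\varepsilon B_{3\Lambda})$ are at rescaled distance at least $2\Lambda$ from the support. Since $k_s$ is strictly decreasing, a peak of $U^\rho_\varepsilon$ on $\bar B_{3\Lambda}$ gives a peak on $\mathcal M$, with $\lambda$ the push-forward of $\rho\,dx$.

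**Step 3: The range $0<s<n-2$.** Take a nonzero radial $\rho\ge0$ supported in an annulus. As distributions,

$$\Delta k_s(|x|)=(s+2-n)|x|^{-s-2},$$

and the right side is negative and locally integrable. Thus $U^\rho_0$ is smooth, radial and strictly superharmonic. It is therefore strictly decreasing in $|c|$, with negative definite Hessian at $0$.

By (9), $U^\rho_\varepsilon\to U^\rho_0$ uniformly on $\bar B_{3\Lambda}$ and in $C^2$ near $0$. Lemma 2 gives the required peak.

**Step 4: The curvature term at $s=n-2$.** Now choose $y$ where the Ricci tensor has a negative direction, and let $s=n-2$. For $n=2$ this is the auxiliary logarithmic case. Let $\omega$ be the area of the unit sphere. Since $-\Delta k_{n-2}(|x|)=\omega\delta_0$, every smooth compactly supported $\phi$ satisfies

$$U_0^{\Delta\phi}=-\omega\phi. \tag{10}$$

**Lemma 3.** *There is a smooth compactly supported $\rho\ge0$ such that:*

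*(i) $\rho=0$ on $\bar B_1$, and $\rho>0$ where $1<|x|\le2$;*

*(ii) $U_0^\rho$ equals a constant $U_*$ on $\bar B_1$ and is strictly smaller outside;*

*(iii) $\int\mathrm{Ric}_y(x,x)\,|x|^{-n}\rho(x)\,dx<0$.*

Take this $\rho$, supported in $B_\Lambda$. By (9),

$$k_{n-2}(d_\varepsilon(x,c))=k_{n-2}(|x-c|)+\frac{\varepsilon^2}6\frac{\mathcal R(x,c)}{|x-c|^n}+O\big(\varepsilon^3|x-c|^{2-n}\big).$$

The singularities are integrable. Hence, uniformly on $\bar B_{3\Lambda}$ and in $C^2$ on compact subsets of $B_1$,

$$U^\rho_\varepsilon=U_0^\rho+\varepsilon^2V+O(\varepsilon^3),\qquad V(c)=\frac16\int\frac{\mathcal R(x,c)}{|x-c|^n}\rho(x)\,dx. \tag{11}$$

The function $V$ is continuous, is smooth in $B_1$, and vanishes at $0$.

We compute its mean over the unit sphere. Fix $|x|>1$, and let $\alpha$ be the angle between $x$ and a unit vector $c$. Averaging over orthogonal maps that fix $x$ replaces $\mathcal R(x,c)$ by $\mathrm{Ric}_y(x,x)\sin^2\alpha/(n-1)$. The mean value property of the harmonic function $|\cdot|^{-n}$ in $\mathbb R^{n+2}$ gives

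$$\int_0^\pi\frac{\sin^n\alpha\,d\alpha}{(|x|^2+1-2|x|\cos\alpha)^{n/2}}=|x|^{-n}\int_0^\pi\sin^n\alpha\,d\alpha=\frac{n-1}n|x|^{-n}\int_0^\pi\sin^{n-2}\alpha\,d\alpha .$$

By (iii), it follows that

$$\operatorname*{mean}_{|c|=1}V(c)=\frac1{6n}\int\mathrm{Ric}_y(x,x)|x|^{-n}\rho(x)\,dx=:-3\gamma<0. \tag{12}$$

**Step 5: A harmonic correction.** Restrictions of harmonic polynomials are dense in the continuous functions on the sphere. Choose a harmonic polynomial $P$ with $|V+P|<\gamma$ there. By (12) and the mean value property, $(V+P)(0)>2\gamma$. So all maximizers of $V+P$ on $\bar B_1$ are interior.

Now add a small linear function $b\cdot c$ to $P$. The convex function $b\mapsto\max_{\bar B_1}(V+P+b\cdot c)$ is differentiable almost everywhere, and every maximizer is a subgradient. Hence the maximizer is unique for almost every $b$. By Sard's theorem applied to $\nabla(V+P)$ on $B_1$, it is also nondegenerate for almost every small $b$. We may thus assume that $V+P$ has a peak on $\bar B_1$ at some $z\in B_1$.

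We realize $P$ by changing the density. Let $\zeta$ be a smooth cutoff that equals $1$ on $B_{3/2}$ and is supported in $\bar B_2$. Set

$$\rho_\varepsilon=\rho-\varepsilon^2\omega^{-1}\Delta(\zeta P).$$

The correction is supported in $3/2\le|x|\le2$. By (i), $\rho_\varepsilon\ge0$ for small $\varepsilon$. Equations (10) and (11) give

$$\varepsilon^{-2}\big(U_\varepsilon^{\rho_\varepsilon}-U_*\big)=\varepsilon^{-2}\big(U_0^\rho-U_*\big)+V+\zeta P+O(\varepsilon), \tag{13}$$

uniformly on $\bar B_{3\Lambda}$ and in $C^2$ near $z$. We examine three regions, using (ii).

- On $\bar B_1$, the first term on the right is zero. Lemma 2 gives a peak near $z$, with value tending to $(V+P)(z)$.
- On a fixed, sufficiently thin shell $1\le|c|\le1+\eta$, the first term is nonpositive. By continuity, $V+\zeta P$ stays below $(V+P)(z)$ by a fixed gap.
- On $1+\eta\le|c|\le3\Lambda$, the first term tends uniformly to $-\infty$.

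Hence, for small $\varepsilon$, $U_\varepsilon^{\rho_\varepsilon}$ has a peak on $\bar B_{3\Lambda}$. The peak lies in $B_1$, outside the support of $\rho_\varepsilon$.

**Step 6: Crossing the threshold.** Fix this $\varepsilon$ and this density, and let $s$ vary. The density is bounded, and $d_\varepsilon$ is comparable to the Euclidean distance. So the potential depends continuously on $s\in[0,n)$, uniformly on $\bar B_{3\Lambda}$ and in $C^2$ near the peak. By Lemma 2, a peak in $B_1$ persists for $n-2\le s<s_0$, for some $s_0>n-2$.

Together with Step 3, this covers all $0<s<s_0$. We can take $m_0=1+2/s_0<n/(n-2)$. ∎

#### A.3.2 Proof of Lemma

Choose a smooth $\psi\ge0$ on $S^{n-1}$, with mean $1$, such that

$$I=\int_{S^{n-1}}\mathrm{Ric}_y(\theta,\theta)\psi(\theta)\,d\theta<0 .$$

Since $\psi-1$ has mean zero, the equation $\Delta_{S^{n-1}}g=\psi-1$ has a smooth solution. After adding a constant, we have $g\ge0$.

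Use coordinates $x=e^t\theta$, in which $|x|^2\Delta=\partial_t^2+(n-2)\partial_t+\Delta_{S^{n-1}}$. Fix a smooth nondecreasing function $\sigma$ that is $0$ for $t\le1$ and $1$ for $t\ge2$. Fix a smooth function $\beta$ that is positive on $(0,3)$ and zero elsewhere. For $L>6$ and $a>0$, put

$$\chi(t)=\sigma(t)\sigma(L-t),\qquad\rho_{\rm rad}=|x|^{-2}\big(\chi(t)+a\beta(t)+a\beta(L-t)\big),\qquad\rho=\rho_{\rm rad}+\Delta(\chi g).$$

Then

$$|x|^2\rho=\chi\psi+a\beta(t)+a\beta(L-t)+\big(\chi''+(n-2)\chi'\big)g. \tag{14}$$

The last term is supported where $t\in[1,2]\cup[L-2,L-1]$, and it is bounded independently of $L$. We can therefore fix $a$, independently of $L$, so that $\rho\ge0$. Property (i) follows from (14), since $\log2<1$.

By Newton's shell theorem, $U_0^{\rho_{\rm rad}}$ is constant on $\bar B_1$ and strictly decreasing in $|c|$ outside. By (10), $U_0^\rho=U_0^{\rho_{\rm rad}}-\omega\chi g$. Since $\chi g$ is nonnegative and vanishes on $\bar B_1$, property (ii) holds.

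Finally, $|x|^{-n}dx=dt\,d\theta$. By (14), the integral in (iii) equals $LI+O(1)$ as $L\to\infty$. It is negative for large $L$. ∎

### A.4 Proof of Theorem 3.4

Put $\theta_p=h_p/h$, so that $\sum_p\theta_p^2=1$. Represent $\mathcal H_p$ by the unit Poincaré ball centered at $o^p$. A point $x\sim\mu$ has independent uniform directions $\xi_p$. The Busemann function of $\xi_p$ is

$$b_p(z)=\frac1{\kappa_p}\log\frac{|\xi_p-z|^2}{1-|z|^2}. \tag{15}$$

It is $1$-Lipschitz and equals $-R\theta_p$ at $x^p$. Moreover, $e^{-h_pb_p(z)}$ is the hyperbolic Poisson kernel, whose mean over $\xi_p$ is $1$.

Fix $c\in\mathcal M$ and put $Z=\prod_pe^{-h_pb_p(c^p)}$. Independence gives $\mathbb EZ=1$. By Cauchy–Schwarz and the Lipschitz property,

$$d(x,c)\ge\sum_p\theta_pd_p(x^p,c^p)\ge R+\sum_p\theta_pb_p(c^p)=R-\frac{\log Z}h .$$

Define

$$\ell(z)=R-\frac{\log z}h,\qquad\ell_0=RT^{-1/s},\qquad G(z)=\Big(\frac R{\max\{\ell(z),\ell_0\}}\Big)^s .$$

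Then $\Psi(c)\le R^2\,\mathbb EG(Z)$ and $G(1)=1$.

The set where $\ell>\ell_0$ is an interval $(0,z_0)$ with $z_0>1$. On this interval $G'>0$, and

$$\frac{G''(z)}{G'(z)}=\frac1z\Big(\frac{s+1}{h\,\ell(z)}-1\Big)<0,$$

because $h\ell_0\ge s+1$ by (5). Beyond $z_0$, the function $G$ is constant. Thus $G$ is concave on $(0,\infty)$ and strictly concave near $1$.

If the $\mathcal H$-components of $c$ and $o$ differ, then $Z$ is not almost surely constant. Jensen's inequality gives $\Psi(c)<R^2=\Psi(o)$. If they agree but $c\ne o$, then $d(x,c)>R$ on the support, with the same conclusion. So $o$ is the unique maximizer of $\Psi$.

It remains to check the Hessian in (8). By symmetry, $-s^{-1}\operatorname{Hess}\Psi(o)$ is block diagonal. It is the identity on $\mathcal N$. On $\mathcal H_p$ it is the scalar

$$\frac{1+hR\theta_p^2\coth(\kappa_pR\theta_p)-(s+2)\theta_p^2}{n_p}>\frac{1-\theta_p^2}{n_p}\ge0,$$

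where we used $hR>s+1$. The support misses the cut locus of $o$, so Theorem 3.2 gives stable collapse. ∎

### A.5 Proof of Theorem 4.1

All $O(1)$ and $o(1)$ terms refer to $R\to\infty$ with $m,C,\delta,q$ fixed. If $d(c,o)=t$ and $c$ makes angle $\alpha$ at $o$ with a sample $x$, the hyperbolic law of cosines gives

$$\cosh d(x,c)=\cosh(R-t)+2\sinh R\,\sinh t\,\sin^2(\alpha/2). \tag{16}$$

Taking $t=R$ gives the distances stated in Section 4.2. By the triangle inequality, it follows that

$$\text{every point is at distance at least }\delta R-O(1)\text{ from all samples but at most one.} \tag{17}$$

Let $y_k$ be the point with radius $(1-\delta)R$ and angle $2\pi k/C$. By (16), its distance is $\delta R+O(1)$ from each sample of group $k$, and $(2-\delta)R+O(1)$ from every other sample.

**(a)** Measure distances in units of $R$. The centers $y_k$ have total hard cost $Cq\delta^2+o(1)$. Put $\delta'=(1+\delta)/2$, and suppose some group has no center within $\delta'$ of two of its samples. Then at least $q-C$ of its samples are farther than $\delta'$ from all centers. By (17), the total cost is at least

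$$(Cq-C)\delta^2+(q-C)(\delta'^2-\delta^2)-o(1).$$

For large $q$, this is not optimal.

So in an optimal solution each group has a center $c$ within $\delta'$ of two of its samples $x,x'$. For a third sample $x''$ of the group, the four-point inequality in $\mathbb H^2$ [6] reads

$$d(c,x'')+d(x,x')\le\max\{d(c,x)+d(x',x''),\ d(c,x')+d(x,x'')\}+o(1).$$

Thus $c$ is within $\delta'+o(1)$ of every sample in its group. It is at distance at least $2-\delta'-o(1)$ from the other groups. Since $\delta'<1$, these $C$ centers are distinct and their nearest-center partition is the given one.

**(b)** We verify the first condition of Theorem 3.2. Let $t=d(c,o)>0$.

*Points near $o$.* Use the disk model centered at $o$, so that $|c|=\tanh(t/2)$. For each fixed $l$, the directions $\xi_1,\dots,\xi_C$ of the samples form a regular polygon. Hence

$$\prod_k|\xi_k-c|=|\xi_1^C-c^C|\ge1-|c|^2 .$$

By the Lipschitz property of (15), $d(x,c)-R$ is at least the Busemann function of the direction of $x$, evaluated at $c$. Averaging over the samples and using $C\ge3$, we get

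$$\operatorname*{mean}_x\big(d(x,c)-R\big)\ge\Big(1-\frac2C\Big)\log\frac1{1-|c|^2}\ge\frac23\log\cosh\frac t2\ge\gamma\min\{t,t^2\},$$

with an absolute constant $\gamma>0$.

Choose $a=a(s)>0$ such that $(1+u)^{-s}\le1-su+au^2$ for $|u|\le\frac12$. Put $\tau_0=\min\{\frac12,\,s\gamma/(2a)\}$, which does not depend on $q$. Apply this inequality with $u=(d(x,c)-R)/R$, noting that $|u|\le t/R$. For $0<t\le\tau_0R$ and $R>a/(s\gamma)$, it gives

$$\frac{\Psi(c)}{R^2}\le1-\frac{s\gamma}R\min\{t,t^2\}+\frac{at^2}{R^2}<1 .$$

*Points far from $o$.* Let $t=\tau R$ with $\tau\ge\tau_0$. For large $R$, at most one group contains a sample whose angle with $c$ is less than $\pi/(2C)$. By (16), the samples of the other $C-1$ groups have $d(x,c)\ge R+t-O(1)$. In the remaining group we use $d(x,c)\ge R-t$ together with (17), and we bound the one exceptional sample by the truncation. Uniformly in $\tau\ge\tau_0$,

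$$\frac{\Psi(c)}{R^2}\le\Phi(\tau)+\frac T{Cq}+o(1),\qquad\Phi(\tau)=\frac{(C-1)(1+\tau)^{-s}+\max\{1-\tau,\delta\}^{-s}}C .$$

The function $\Phi$ is convex on $[0,1-\delta]$ and decreasing afterwards. It satisfies $\Phi(0)=1$ and $\Phi(1-\delta)=\Gamma/C<1$. Therefore $\sup_{\tau\ge\tau_0}\Phi(\tau)<1$.

Taking first $q$ and then $R$ large gives $\Psi(c)<R^2=\Psi(o)$ for all $c\ne o$. The dataset collapses.

**(c)** The Fréchet mean in $\mathbb H^2$ is unique, so by rotational symmetry it is $o$. The best coincident configuration thus costs $R^2C^{1-m}$. The centers $y_k$ cost $R^2(\Gamma^{1-m}+o(1))$, which is smaller when $\Gamma>C$. ∎

## B Related Work about Collapse in Fuzzy Clustering

The Euclidean form of (2) is the reformulation of Hathaway and Bezdek [7]. Its use on product manifolds is due to [1].

The closest earlier result is that of Yu, Cheng and Huang [2]. Let $\lambda$ be the largest eigenvalue of the second-moment matrix of the unit directions from the mean to the samples. They showed that the coincident solution becomes locally stable when $\lambda<1/2$ and $m>1/(1-2\lambda)$. Since $\lambda\ge1/n$, the number $n/(n-2)$ is already the Euclidean threshold for local stability.

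Winkler, Klawonn and Kruse [8] studied the attraction of centers to the mean in high dimensions. Costa and Thompson [9] extended the stability analysis to kernel and relational fuzzy clustering, and they note that their results are local. Balasubramanian and Shi [10] found a Ricci threshold for the local stability of a different object, a volume-corrected kernel memory. We know of no earlier theorem relating global fuzzy collapse to Ricci curvature or volume entropy.

Several of our tools have antecedents. The splitting test follows the bifurcation analysis of deterministic annealing [11]. Inequality (7) is a truncated analogue of Lindsay's gradient criterion for mixture likelihoods [12]. Step 3 of Appendix A.3 is the classical failure of the maximum principle for Riesz kernels with $s<n-2$ [13]. Products of Poisson kernels with entropy weights, as in Appendix A.4, appear in the barycenter method for products of rank-one symmetric spaces [14].
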